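# Comparative Synthesis without Sortability: Optimal Convergence Rates for Random Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative synthesis, a learner searches for a good network design by asking an architect to compare candidates. Wang, Li, Jiang, Qiu and Rao give two guarantees for this process. After $n$ queries, the fraction of designs better than the output is $O(1/n)$ in general, and exponentially small for *sortable* problems. Two of their four case studies are weighted sums of $d$ metrics and are not sortable. We determine the optimal rates for such problems when the architect's weights are random and the set of designs is arbitrary.

We make three contributions. First, we give a learner whose mean regret is at most $Cn^{-d/(d-2)}$ for every $d\ge3$, with $C$ an absolute constant. The proof rests on a dimension-free inequality for caps of convex bodies. Second, we prove a matching lower bound for every learner. Third, we show that almost every architect nevertheless sees exponential convergence. The probability of missing it at query $n$ is $O_d(n^{-2/(d-2)})$, which is also optimal. The upper bounds assume no convexity, margin or bounded precision of the designs.

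## 1 Introduction

A network architect can usually say which of two traffic allocations she prefers, even when she cannot write down her objective. Comparative synthesis [1] builds on this. The learner keeps a *running best* design. It may ask the architect, called the teacher, to Compare two designs, or it may Propose a replacement for the running best. The *quality* of a design is its quantile in the teacher's ranking. We call one minus the quality the *regret*.

Wang et al. [1] give a median regret bound of $O(1/n)$, called logarithmic convergence. For sortable problems they give an exponentially small bound, called linear convergence. Their sufficient condition for sortability requires two metrics. With three or more, some teachers force logarithmic convergence even when objectives are linear. This suggests a question: *how rare are the hard teachers, and how much regret do they cause on average?*

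We answer it for weighted sums of $d\ge3$ metrics, with weights drawn uniformly from a convex set.

- **A learner with mean regret $O(n^{-d/(d-2)})$ (§4.1–4.3).** The learner samples a design together with a weight vector consistent with the answers so far. It proposes the design if those weights prefer it to the running best. The rate is $n^{-3}$ for three metrics and $n^{-2}$ for four, and it approaches $1/n$ as $d$ grows.

- **A matching lower bound (§4.3).** No learner does better, even with Compare queries. The worst-case mean regret is therefore $\Theta(n^{-d/(d-2)})$, with constants independent of both $n$ and $d$. The exponent is unchanged when designs are weighted by how often a random objective selects them, as in the pools of [1] (§5).

- **Linear convergence for almost every teacher (§4.4).** A single learner attains the optimal mean and also has exponentially small regret outside an event of probability $O_d(n^{-2/(d-2)})$. In the two regimes studied in [1], the mean and the median behave alike. Here the median converges exponentially and the mean only polynomially.

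**A lookahead.** Both of our algorithms use only Propose queries, so Compare queries do not improve any of these rates. We also find a threshold between four and five metrics. The expected number of queries needed to reach the best of $N$ designs is logarithmic in $N$ for $d=3,4$ and polynomial for $d\ge5$ (§5).

## 2 Motivation

**The unsortable scenarios.** The NF scenario of [1] maximizes a weighted sum of traffic guarantees with and without failures. The BW scenario maximizes a weighted sum of logarithms of class allocations, which is linear once the logarithms are taken as the metrics. Only the $O(1/n)$ guarantee covers these two scenarios. In the implementation, the learner displays designs from a precomputed pool, so it cannot construct an arbitrary trade-off to test the weights.

**Why random teachers?** The worst case allows no improvement. Consider three metrics, and draw a disc inside the triangle of normalized weights. Cut off $k$ equal disjoint caps by the sides of an inscribed regular $k$-gon. Let $g_i$ be an affine function of the weights that is positive, within the disc, exactly on the $i$-th cap. Let design $x_i$ have value $M^ig_i$, where $M$ is very large.

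Nearly every teacher in the $i$-th cap ranks $x_i$ first and ranks the other designs by index. This is the preference pattern used in the tightness lemma of [1]. A comparison tests only one cap, so about $k$ queries are needed. The idea of neutralizing comparisons in this way comes from Kane, Lovett, Moran and Zhang [2].

**Hard teachers are rare.** Each cap in the example has area of order $k^{-3}$. With $k\approx2n$, a random teacher lies in an untested cap with probability of order $n^{-2}$. She then suffers regret at least $1/k$, which contributes order $n^{-3}$ to the mean. Our upper bound shows that no pool is worse, however its caps overlap or nest.

## 3 Random Teachers, Formally

Throughout, $d\ge3$ and
$$p=d-1,\qquad \beta=\frac{2}{d-2},\qquad\text{so that}\qquad 1+\beta=\frac d{d-2}.$$
The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change from line to line.

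### 3.1 Problems and Queries

**Definition 3.1 (Weighted-sum problem).** A *weighted-sum problem* is a triple $(X,\mu,W)$, known to the learner, where:

- $X\subseteq\mathbb R^d$ is a Borel set of designs, identified with their metric vectors;
- $\mu$ is a probability measure on $X$;
- $W$ is a $p$-dimensional convex body in the simplex $\{w\ge0:\sum_iw_i=1\}$.

The teacher has a hidden weight vector $w$, uniform on $W$. We write $x\succ_wy$ if $\langle w,x\rangle>\langle w,y\rangle$.

The learner starts with a running best $r\in X$. For $x,y\in X$, the query Compare$(x,y)$ returns the sign of $\langle w,x-y\rangle$. The query Propose$(x)$ is *accepted* if $x\succ_wr$, in which case $x$ replaces $r$. Otherwise it is *rejected*.

**Definition 3.2 (Regret).** The regret of $x$ is $\mu\{y:y\succ_wx\}$. We write $\rho_n$ for the regret of the learner's output after $n$ queries. Probabilities are over the teacher and the learner's coins.

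Our algorithms output the running best. Our lower bounds allow any output in $X$ and any choice of the initial running best.

**Example 3.3.** If $\mu$ is the law of the metric vector of a uniformly random feasible solution, regret is one minus the quality defined in [1]. If $\mu$ is the empirical measure of a pool, it corresponds to the rank used in their experiments.

### 3.2 Version Spaces and Caps

The map $x\mapsto\langle\cdot,x\rangle$ identifies $\mathbb R^d$ with the affine functions on the hyperplane $\sum_iw_i=1$. Each answer therefore confines $w$ to a halfspace. Given the history, $w$ is uniform on the closure $V$ of the set of consistent weights. We call $V$ the *version space*. Almost surely it is a convex body, and we write $\nu_V$ for its uniform probability measure.

**Definition 3.4 (Cap, floating body).** A *cap* of $V$ is a set $\{v\in V:\ell(v)>0\}$ with $\ell$ affine. The *floating body* $G_\eta$ is what remains of $V$ after all caps of measure at most $\eta$ are removed. It is compact and convex.

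The weights that prefer $x$ to the running best form a cap. Its measure
$$q(x)=\nu_V\{v:x\succ_vr\}$$
is the *vote* for $x$.

## 4 Learning from Votes

We first show that small caps must overlap. We then turn this overlap into progress for the learner, prove that the resulting rate is tight, and obtain a faster rate for most teachers.

We use four classical theorems about a convex body $V\subset\mathbb R^p$.

- **Brunn–Minkowski** [3]. For compact $A,B\subseteq V$ and $0<t<1$, we have $\nu_V((1-t)A+tB)\ge\nu_V(A)^{1-t}\nu_V(B)^t$.
- **Groemer** [4]. The expected relative volume of the convex hull of $m$ independent uniform points of $V$ is smallest when $V$ is an ellipsoid.
- **Grünbaum** [5]. A closed halfspace containing the centroid of $V$ has $\nu_V$-measure at least $1/e$.
- **John** [3]. $V$ contains an ellipsoid whose dilate by the factor $p$ about its centre contains $V$.

We also use the following fact about nonnegative sequences, for any $a,\kappa>0$:
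$$e_{i+1}\le e_i-\kappa e_i^{1+a}\ \text{ for all } i\ge0\quad\Longrightarrow\quad e_i\le(a\kappa i)^{-1/a}\ \text{ for all }i\ge1.\tag{1}$$
Indeed, $(1-x)^{-a}\ge1+ax$ gives $e_{i+1}^{-a}\ge e_i^{-a}+a\kappa$ as long as the terms are positive.

### 4.1 Small Caps Overlap

Fix a convex body $V\subset\mathbb R^p$ and write $\nu=\nu_V$. The first lemma follows an argument of Bárány and Larman [6], with the dependence on dimension made explicit.

**Lemma 4.1.** *For every $\eta>0$,*
$$\nu(G_\eta)^{1/p}\ge1-768\,\eta^{2/d}.$$
*In particular, $1-\nu(G_\eta)\le768\,p\,\eta^{2/d}$.*

*Proof.* Let $P_m$ be the convex hull of $m$ independent uniform points of $V$. We first take $V$ to be the unit ball.

Fix a unit vector $\theta$ and $h\in(0,1]$, and put $y=(1-h)\theta$. Consider the ellipsoid centred at $y$ with semi-axis $h$ along $\theta$ and semi-axes $\sqrt h$ in the other directions. It lies in the ball, because $(1-h+ht)^2\le1-h+ht^2$ for all $t$. Its relative volume is $h^{d/2}$.

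The axes of this ellipsoid define $2^p$ orthants at $y$, which split it equally. If every orthant contains a sample, no hyperplane strictly separates $y$ from the samples, so $y\in P_m$. Hence
$$\Pr(y\notin P_m)\le2^p\exp(-m2^{-p}h^{d/2})\le\frac{4^p}{mh^{d/2}}.$$

Let $L(\theta)$ be the largest $t$ with $[0,t\theta]\subseteq P_m$, or $0$ if $0\notin P_m$. Applying the last bound to both $y$ and the origin gives
$$\Pr(1-L(\theta)>h)\le(h_0/h)^{d/2},\qquad h_0=16m^{-2/d}.$$
Integrating, and using $d\ge3$, we get $\mathbb E[1-L(\theta)]\le3h_0$. In polar coordinates, $\nu(P_m)$ is at least the average of $L(\theta)^p$. Jensen's inequality now gives
$$\mathbb E\,\nu(P_m)\ge(1-48m^{-2/d})_+^p.\tag{2}$$
By Groemer's theorem, (2) holds for every $V$.

Put $\xi=384\eta^{2/d}$. We may assume $\xi<1/2$, which implies $\eta\le2^{-d}$. Take $m=\lfloor2^{-d}/\eta\rfloor\ge2^{-d-1}/\eta$. Then $m^{-2/d}\le8\eta^{2/d}$, so (2) gives
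$$\mathbb E\,\nu(P_m)\ge b:=(1-\xi)^p\ge2^{-p}.$$

A point of $V\setminus G_\eta$ lies in a cap of measure at most $\eta$. It can belong to $P_m$ only if that cap contains a sample, which has probability at most $m\eta\le b/2$. Writing $\gamma=\nu(G_\eta)$, we obtain $b\le\gamma+(1-\gamma)b/2$. Thus $\gamma\ge b/(2-b)\ge b^2$, and $\gamma^{1/p}\ge1-2\xi$. The second claim follows from Bernoulli's inequality. ∎

Lemma 4.1 and Cauchy–Schwarz already force small caps to overlap, but they lose a factor of $d$. The next lemma removes this loss.

**Lemma 4.2 (Overlap).** *Let $\lambda$ be a finite Borel measure on affine functions $\ell$ satisfying $\nu\{\ell>0\}\le\eta$. Put $\sigma(v)=\lambda\{\ell:\ell(v)>0\}$. Then*
$$\int\sigma^2\,d\nu\ \ge\ 2^{-14}\,\eta^{-2/d}\Big(\int\sigma\,d\nu\Big)^2 .$$

*Proof.* Put $S=\int\sigma\,d\nu$ and $\tau=2^{12}\eta^{2/d}$. We must show $\int\sigma^2d\nu\ge S^2/(4\tau)$. By Jensen's inequality we may assume $\tau<1$. We may also assume $S>0$ and discard the functions whose caps are empty. Lemma 4.1 shows that $G=G_{2^p\eta}$ satisfies $\nu(G)^{1/p}\ge1-\tau$.

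For each $\ell$, the function $F(s)=\nu\{\ell>s\}$ is continuous, and it is log-concave by Brunn–Minkowski. Let $s_\ell>0$ be the unique number with $F(s_\ell)=F(0)/2$. Log-concavity gives
$$F(0)\ge F(-(p-1)s_\ell)^{1/p}\,F(s_\ell)^{1-1/p}.$$
Hence $F(-(p-1)s_\ell)\le2^{p-1}\eta$, and so $\ell\le-(p-1)s_\ell$ on $G$. For $v\in V$ and $u\in G$, it follows that
$$\ell(v)\le s_\ell\quad\Longrightarrow\quad\ell\big((1-\tfrac1p)v+\tfrac1pu\big)\le0.\tag{3}$$

Define $\sigma^-(v)=\lambda\{\ell:\ell(v)>s_\ell\}$, so that $\int\sigma^-d\nu=S/2$. By (3), for every $t\ge0$,
$$(1-\tfrac1p)\{\sigma^-\le t\}+\tfrac1pG\ \subseteq\ \{\sigma\le t\}.$$
These sublevel sets in $V$ are compact, since $\sigma$ and $\sigma^-$ are lower semicontinuous by Fatou's lemma. Brunn–Minkowski gives
$$\nu\{\sigma\le t\}\ge(1-\tau)\,\nu\{\sigma^-\le t\}^{1-1/p}\ge\nu\{\sigma^-\le t\}-\tau.$$

Pass to complements and integrate over $t\in[0,b]$. This yields $\int\min(\sigma,b)\,d\nu\le S/2+\tau b$. Since $\sigma\le\min(\sigma,b)+\sigma^2/(4b)$, we conclude that
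$$\frac S2\le\tau b+\frac1{4b}\int\sigma^2d\nu .$$
Taking $b=S/(4\tau)$ completes the proof. ∎

### 4.2 The Algorithm

The candidate generator of [1] looks for a design and a consistent objective that prefers it to the running best. Algorithm 1 draws such a pair at random and proposes the design immediately.

> **Algorithm 1: Single-voter learning.** Repeat:
>
> 1. Let $R=\int q\,d\mu$. If $R=0$, halt.
> 2. Draw independent pairs $(x,v)\sim\mu\times\nu_V$ until $x\succ_vr$.
> 3. Ask Propose$(x)$, and update $V$ and $r$.

By Fubini's theorem, $R$ is the expected regret of $r$ given the history. Step 2 takes $1/R$ draws on average, and it returns $x$ with law $q\,d\mu/R$.

### 4.3 Convergence

**Theorem 4.3.** *For every weighted-sum problem, every initial running best and every $n\ge1$, Algorithm 1 satisfies*
$$\mathbb E\rho_n\le Cn^{-d/(d-2)}.$$

*Proof.* Condition on a history with $R>0$. Proposing $x$ lowers the regret by exactly $\mu\{y:r\prec_wy\preceq_wx\}$, which is zero if $x$ is rejected. The expected decrease is therefore
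$$D=\frac1R\iint q(x)\,\nu_V\{v:r\prec_vy\preceq_vx\}\,d\mu(x)\,d\mu(y).$$

We group the designs by their votes. For $j\ge0$, put $\eta_j=2^{-j}$ and
$$X_j=\{x:\eta_j/2<q(x)\le\eta_j\},\qquad\sigma_j(v)=\mu\{x\in X_j:x\succ_vr\},\qquad R_j=\int\sigma_j\,d\nu_V .$$
Then $\sum_jR_j=R$. For fixed $v$, symmetry between $x$ and $y$ shows that the pairs $(x,y)\in X_j^2$ with $r\prec_vy\preceq_vx$ have measure at least $\sigma_j(v)^2/2$. Let $a=1-2/d\in[1/3,1)$. Lemma 4.2 gives
$$D\ge\frac1{4R}\sum_j\eta_j\int\sigma_j^2\,d\nu_V\ge\frac{2^{-16}}R\sum_j\eta_j^aR_j^2 .$$

Let $J=\{j:\eta_j>R/2\}$. Designs in the other groups have votes at most $R/2$, so $\sum_{j\in J}R_j\ge R/2$. Moreover,
$$\sum_{j\in J}\eta_j^{-a}\le\frac{(2/R)^a}{1-2^{-a}}\le10R^{-a}.$$
By Cauchy–Schwarz, $\sum_j\eta_j^aR_j^2\ge R^{2+a}/40$. Hence $D\ge2^{-22}R^{1+a}$, and this holds trivially when $R=0$.

Averaging over histories and applying Jensen's inequality, we get
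$$\mathbb E\rho_{n+1}\le\mathbb E\rho_n-2^{-22}(\mathbb E\rho_n)^{1+a}.$$
The theorem follows from (1), because $1/a=d/(d-2)\le3$. ∎

This bound is tight. Let $\omega(W)$ be the largest fraction of $W$ occupied by an inscribed ellipsoid. It equals $1$ when $W$ is an ellipsoid, and it is always at least $p^{-p}$ by John's theorem.

**Theorem 4.4.** *For every $W$ and $n\ge1$, there is a set $X$ of $2n+2$ Pareto-optimal designs, with $\mu$ uniform, on which every learner making $n$ Compare and Propose queries has*
$$\Pr\Big(\rho_n\ge\frac1{2n+2}\Big)\ge c\,\omega(W)\,n^{-2/(d-2)},\qquad\mathbb E\rho_n\ge c\,\omega(W)\,n^{-d/(d-2)}.$$

The proof uses the following general form of the example in §2.

**Lemma 4.5.** *Let $g_1,\dots,g_k$ be nonconstant affine functions on $W$. Suppose each set*
$$U_i=\{w\in W:\ g_i(w)>0,\ \ g_j(w)<0\text{ for all }j\ne i\}$$
*has $\nu_W(U_i)\ge\delta>0$. Let $I\subseteq\{1,\dots,k\}$ have at least $2n+2$ elements. For all sufficiently large $M$, the designs $x_i=M^ig_i$ have the following properties.*

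1. *Each $x_i$ is the unique optimum on $U_i$, and is Pareto optimal.*
2. *For every learner making $n$ queries, with probability at least $(n+1)\delta/2$, there is an $i\in I$ such that $w\in U_i$ and the output is not $x_i$.*

*Proof.* On $U_i$, only $x_i$ has positive value. Since $U_i$ has positive volume, it contains a strictly positive weight vector. This proves (1).

Call $w$ *regular* if $M|g_j(w)|>|g_i(w)|$ for all $i,j$. The measure of the irregular weights tends to $0$ as $M\to\infty$, so we may assume it is at most $\delta/2$. For regular $w$ and $i<j$, the sign of $\langle w,x_j-x_i\rangle$ is the sign of $g_j(w)$.

Fix the learner's coins, and simulate it against the ranking $x_1\succ x_2\succ\dots\succ x_k$. Every query, of either type, involves two designs. Mark the larger index in each query, and also mark the index of the output. At least $n+1$ indices of $I$ remain unmarked.

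If $i$ is unmarked, every regular teacher in $U_i$ gives exactly the simulated answers, so the learner does not output $x_i$. The sets $U_i$ are disjoint. These teachers therefore have measure at least $(n+1)\delta-\delta/2$. Averaging over the coins proves (2). ∎

*Proof of Theorem 4.4.* Choose affine coordinates in which a largest ellipsoid in $W$ is the unit ball $B\subset\mathbb R^p$. Let $Y$ be the first coordinate of a uniform point on the unit sphere, and put $s(y)=\Pr(Y>y)$.

For $0\le y<1$, the body $\{v\in B:v_1\ge y\}$ lies in a ball of radius $\sqrt{1-y^2}$. Surface area is monotone on convex bodies, so $s(y)\le(1-y^2)^{(p-1)/2}$. Equivalently, $1-y^2\ge s(y)^\beta$.

The first coordinate of a uniform point of $B$ has density $\frac p{p-1}(1-y^2)$ times the density of $Y$. Also, $s(Y)$ is uniform on $[0,1]$. For $t\ge0$ we therefore have
$$\nu_B\{v_1>t\}\ge\frac p{p-1}\int_0^{s(t)}z^\beta\,dz=\frac p{p+1}\,s(t)^{1+\beta}.\tag{4}$$

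Let $k=4(n+1)$, and choose $t>0$ with $s(t)=1/(4k)$. Draw independent uniform unit vectors $\theta_1,\dots,\theta_k$, and put $g_i(v)=\langle\theta_i,v\rangle-t$. A fixed point of $B$ lies in a given one of these random caps with probability at most $1/(4k)$. So the expected fraction of each cap of $B$ covered by the other caps is at most $1/4$.

By Markov's inequality, each cap is at most half covered with probability at least $1/2$. Some outcome thus has $k/2=2n+2$ such caps. Keep these and discard the rest. By (4), Lemma 4.5 applies with
$$\delta=\tfrac13\,\omega(W)\,(16(n+1))^{-1-\beta}.$$
Missing the unique optimum costs regret at least $1/(2n+2)$. Since $\beta\le2$, both bounds follow with absolute constants. ∎

### 4.4 Linear Convergence for Almost Every Teacher

Theorem 4.4 holds back only a fraction of order $n^{-\beta}$ of the teachers. We now show that all but a fraction of this order can have exponentially small regret. The tool is a search for the exact best member of a finite set $S$ containing the running best.

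> **Algorithm 2: Centroid and challengers.** Repeat the following *phase*.
>
> 1. Let $x_0\in S$ be optimal for the centroid of $V$. If $x_0\ne r$, ask Propose$(x_0)$, and end the phase if it is rejected.
> 2. Let $x\in S$ have the largest vote. If $q(x)=0$, halt. Otherwise ask Propose$(x)$. If it is accepted, end the phase. If it is rejected, repeat step 2.
>
> Update $V$, $r$ and the votes after every answer.

**Lemma 4.6.** *There is a constant $K_d$ with the following property. Suppose $|S|\le N$, where $N\ge2$. Start Algorithm 2 from any version space and any $r\in S$. Let $T$ be the number of queries it makes until $r$ is optimal in $S$. Then, for all $t\ge1$,*
$$\Pr(T>K_d\ln N+t)\le C_d\,t^{-\beta}.$$

*Proof.* Call the queries in step 2 *challenges*. Before a challenge, let $F$ be the conditional probability that $r$ is not optimal in $S$, and let $q^*$ be the largest vote. The weights for which $r$ is not optimal form a union of caps of measure at most $q^*$. Lemma 4.1 gives $F\le768p\,(q^*)^{2/d}$, that is,
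$$q^*\ge\kappa F^{d/2},\qquad\kappa=(768p)^{-d/2}.\tag{5}$$
Call a challenge *early* if $F>1/2$, and *late* otherwise. A rejection replaces $F$ by $(F-q^*)/(1-q^*)\le F$. The late challenges of a phase are therefore consecutive, and we call them a *streak*.

*Queries other than rejected late challenges.* Put $\alpha=\kappa2^{-d/2}\le1/e$. By (5), each rejected early challenge multiplies the volume of $V$ by at most $1-\alpha$.

Each completed phase multiplies the volume by at most $1-1/e$. To see this, note that its last answer establishes $y\succeq_wx_0$ for some design $y\ne x_0$. The centroid at the start of the phase weakly prefers $x_0$ to $y$, and ties have measure zero. So Grünbaum's theorem applies.

The hyperplanes on which two members of $S$ tie cut the initial version space into at most $(\binom N2+1)^p\le N^{2p}$ cells. The cell containing $w$ stays inside $V$ throughout. Except with probability $e^{-s}$, this cell has relative volume at least $e^{-s}N^{-2p}$. In that case the number of completed phases and the number of rejected early challenges are each at most $(2p\ln N+s)/\alpha$.

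A phase contains at most one query from step 1 and at most one accepted challenge. Take $s=\alpha t/6$. Except with probability $e^{-\alpha t/6}\le C_dt^{-\beta}$, the number of queries other than rejected late challenges is at most
$$\frac{3(2p\ln N+s)}\alpha+2\le K_d\ln N+\frac t2 .$$

*Rejected late challenges.* When a streak starts, $r$ is optimal with conditional probability at least $1/2$. If it is, no further streak occurs. Hence a $j$-th streak starts with probability at most $2^{1-j}$.

Condition on the history at the start of a streak. As long as challenges are rejected, their sequence is determined (break ties by a fixed rule). Let $z_i$ be the probability that $i$ challenges are made and rejected. Let $u_i$ be the probability that this happens and $r$ is not optimal.

If $u_i>0$, the next challenge has $F=u_i/z_i$. Using (5) and $z_i\le1$,
$$u_{i+1}\le u_i-z_i\,\kappa\,(u_i/z_i)^{d/2}\le u_i-\kappa u_i^{d/2}.$$
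By (1), with $a=d/2-1=1/\beta$, we get $u_i\le C_di^{-\beta}$.

Give the $j$-th streak an allowance $t_j=t/(2j(j+1))$. These allowances sum to $t/2$. The probability that some streak has more rejections than its allowance before time $T$ is at most
$$\sum_{j\ge1}2^{1-j}C_d\,t_j^{-\beta}\le C_d\,t^{-\beta}.$$
Adding the two counts proves the lemma. ∎

Alternating the two algorithms gives all the guarantees at once, without knowing the query budget.

**Theorem 4.7.** *There is a learner using only Propose queries that satisfies the following on every weighted-sum problem.*

1. *$\mathbb E\rho_n\le Cn^{-d/(d-2)}$ for all $n\ge1$.*
2. *$\Pr(\rho_n>e^{-c_dn})\le C_dn^{-2/(d-2)}$ for all $n\ge1$.*
3. *With probability one, $\rho_n\le e^{-c_dn}$ for all sufficiently large $n$.*

*Proof.* Put $\gamma=1/(4K_d)$ and $N_j=\lceil\exp(\gamma2^j)\rceil$. In stage $j=1,2,\dots$, the learner does the following:

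- It runs Algorithm 1 for $2^j$ queries.
- It forms $S$ from the running best and $N_j$ fresh samples from $\mu$, and runs Algorithm 2 on $S$ for $2^j$ queries.

A run that halts early is padded with the query Propose$(r)$. Each run starts from the current version space and running best. Theorem 4.3 and Lemma 4.6 therefore apply conditionally on the history. The regret never increases.

After stage $j$, Theorem 4.3 bounds the mean regret by $C2^{-j(1+\beta)}$.

Once $j$ exceeds a constant depending on $d$, we have $K_d\ln(N_j+1)\le2^{j-1}$. By Lemma 4.6, the running best is then at least as good as all $N_j$ samples, except with probability $C_d2^{-j\beta}$.

The expected regret of the best sample is the probability that one more sample strictly beats them all. This is at most $1/(N_j+1)$. By Markov's inequality, that regret exceeds $N_j^{-1/2}$ with probability at most $N_j^{-1/2}$. Enlarging $C_d$ to cover small $j$, we obtain
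$$\Pr\big(\text{regret after stage }j>\exp(-\gamma2^{j-1})\big)\le C_d2^{-j\beta}.\tag{6}$$

Stage $j$ ends before query $2^{j+2}$. For $n\ge8$, choose $j$ with $2^{j+2}\le n<2^{j+3}$. This gives (1) and (2), with $c_d=\gamma/16$. Smaller $n$ are covered by enlarging the constants. The bounds in (6) are summable, so the Borel–Cantelli lemma gives (3). ∎

In particular, the median quality converges linearly. Theorem 4.4 shows that the exponent of $n$ in the probability bound of part (2) cannot be improved.

## 5 Consequences for Candidate Pools

### 5.1 Pools Generated by Random Objectives

For BW and NF, Wang et al. build the pool by optimizing random objectives. In a large pool of this kind, each design occurs in proportion to its *popularity*, the probability that it is optimal for a random teacher. One might hope that this weighting makes the hard designs negligible. It does not.

**Theorem 5.1.** *For every $W$ and $n\ge1$, there is a finite set $X$ of Pareto-optimal designs such that, with $\mu$ the popularity measure, every learner has $\mathbb E\rho_n\ge c_dn^{-d/(d-2)}$.*

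*Proof.* Put $m=d-2$. For coordinates $(u,s)\in\mathbb R^m\times\mathbb R$, write $z=|u|^2-s$. The change of variables $(u,s)\mapsto(u,z)$ preserves volume. By John's theorem, we can choose affine coordinates in which $W$ has volume at most $C_d$ and contains the region $\{u\in[-3,4]^m,\ 0\le z\le1\}$.

Let $1/h=\max(m,\lceil(2n+2)^{1/m}\rceil)$, so that $h^m\ge c_d/n$. For each $b\in h\mathbb Z^m\cap[-2,3]^m$, define the affine function
$$g_b=2\langle b,u\rangle-|b|^2-s=z-|u-b|^2 .$$
List these functions in lexicographic order of $b$. Let $I$ consist of the indices $b\in[0,1)^m$, so $|I|\ge2n+2$.

The set $U_b$ contains $\{|u-b|^2<z<h^2/4\}$, which has measure at least $c_dh^{m+2}$. By Lemma 4.5, with probability at least $c_dnh^{m+2}\ge c_dn^{-\beta}$, the learner misses a unique optimum $x_b$ with $b\in I$. It remains to show that these designs have popularity at least $c_d/n$.

If some $g_b$ is positive at a regular weight vector, the optimum there is the last such $b$. Fix $z\in[1/2,1]$. Every open ball of radius $\sqrt z$ meets $h\mathbb Z^m$, because $h\sqrt m/2\le1/2$. Map $u$ to the lexicographically last lattice point in the ball centred at $u$.

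This map commutes with lattice translations. Its fibres are therefore lattice translates that tile $\mathbb R^m$, and each has volume $h^m$. The fibre of any $b\in I$ lies in $[-1,2]^m$, and every regular teacher with $u$ in that fibre has optimum $x_b$. Integrating over $z$, and taking $M$ large enough, gives $\mu\{x_b\}\ge c_dh^m\ge c_d/n$. ∎

### 5.2 Reaching the Exact Optimum

**Corollary 5.2.** *Fix $W$. In the worst case over pools of at most $N$ designs, the least expected number of queries until the running best is optimal is*
$$\Theta_d(\log N)\quad\text{for }d=3,4,\qquad\qquad\Theta_d\big(N^{(d-4)/(d-2)}\big)\quad\text{for }d\ge5.$$

*Proof.* Run Algorithm 2 for $N$ queries, and then propose every design. By Lemma 4.6, the expected time is $O_d(\log N+\sum_{t=1}^{2N}t^{-\beta})$. This gives both upper bounds.

Theorem 4.4 with $n=\lfloor N/2\rfloor-1$ gives the lower bound $\Omega_d(N^{1-\beta})$.

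For the logarithmic lower bound, cut $W$ into $N$ parallel slabs of equal volume. Take as designs the pieces of a convex piecewise affine function with exactly these slabs as its cells. With its coins fixed, a learner has at most $3^n$ possible outputs after $n$ queries. It is therefore correct with probability at most $3^n/N$. ∎

The last construction, with $N=3^{n+1}$ and $\mu$ uniform, forces median regret at least $3^{-n-1}$. So no learner can guarantee a faster than exponential median.

### 5.3 Scope

Theorem 4.7 applies to BW and NF on every topology. It also tolerates a mismatched prior. If the teacher's law has density at most $\Lambda$ with respect to $\nu_W$, the right-hand sides in parts (1) and (2) grow by a factor of at most $\Lambda$, and part (3) is unchanged.

The lower bounds use a different pool for each $n$. They apply to learners that display only members of the pool, and their designs span exponentially many scales. Long numbers are necessary here, since pools of small bit complexity admit fast search [2, 7].

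Our constants are large, so the results do not predict performance at ten queries. We count only queries. The learner of Theorem 4.7 samples a number of designs exponential in $n$, which is polynomial in the reciprocal of its target regret.

## 6 Related Work

**Comparative synthesis.** The query types, the quality measure and the two reference rates are due to Wang et al. [1]. Their faster guarantee imposes structure on the problem through sortability. Ours allows arbitrary designs and assumes a random linear teacher.

**Comparisons within a pool.** Kane, Lovett, Moran and Zhang [2] study the classification of $N$ points using label and comparison queries. They obtain logarithmic query bounds under margin or bit-complexity assumptions, and an $\Omega(N)$ lower bound in $\mathbb R^3$ without them. Lemma 4.5 adapts the idea of that lower bound. Our contribution there is to determine how much probability such a construction can capture.

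Cohen-Addad et al. [7] find an exact optimum with $O(k\log k\log N)$ comparisons, where $k$ is the conic dimension of the pool. Our upper bounds involve no such parameter. Work on favourite tuples in databases [8, 9] also restricts queries to real items, but it measures approximation by utility rather than by rank.

**Average-case ranking.** Jamieson and Nowak [10] recover a ranking of $N$ embedded objects with $O(d\log N)$ expected comparisons when all realizable rankings are equally likely. That prior changes with the pool. Corollary 5.2 shows that a fixed uniform prior on weights behaves differently: from five metrics on, even reaching the top design can take polynomially many queries in expectation.

**Active learning.** Algorithm 1 resembles query by committee [11], which filters random examples using hypotheses drawn from the version space. The exponential convergence theorem of Freund et al. [12] for that method assumes a lower bound on the information gained per query. Our setting has no such bound. Step 1 of Algorithm 2 is the classical centre-of-gravity cut.

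**Convex geometry.** Bárány and Larman [6] proved that the caps of measure at most $\eta$ cover a fraction $O_d(\eta^{2/d})$ of a $(d-1)$-dimensional convex body. Pafis [13] and Giannopoulos and Pafis [14] develop related theory for log-concave measures. We claim no novelty for the method of Lemma 4.1. To our knowledge, the dimension-free overlap inequality of Lemma 4.2 is new. The random caps in Theorem 4.4 follow constructions of Nazarov [15] and Kur [16]. The exponent $2/(d-2)$ is the familiar one for approximating a $(d-1)$-dimensional ball by polytopes.

## 7 Conclusions

We have determined the convergence rates of comparative synthesis for random weighted sums of three or more metrics. First, the optimal worst-case mean regret is $\Theta(n^{-d/(d-2)})$, with absolute constants, and a simple sampling rule attains it. Second, almost every teacher sees linear convergence without sortability. Third, the fraction of teachers left behind after $n$ queries has optimal order $n^{-2/(d-2)}$. Imperfect teachers, and templates with unknown thresholds, remain open: in both cases the posterior need not be uniform on a convex body.
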